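# Optimal Identity and Closeness Testing of Discrete Distributions under Person-Level Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the sample complexity of differentially private identity and closeness testing when each person contributes $t$ samples and the privacy guarantee covers all of them. The bounds are tight up to universal constants for every domain size, accuracy, privacy parameter, failure probability and $t$. Tight bounds were known for $t=1$ and constant failure probability, where privacy adds the same terms to both problems. We show that for larger $t$ it can cost polynomially more for closeness than for identity. Our testers are sample-optimal, but they are not computationally efficient.

## 1 Introduction

Identity testing asks whether samples come from a given distribution over $[n]$. Closeness testing asks whether two sets of samples come from the same distribution. Both can be solved with far fewer than $n$ samples, and Aliakbarpour, Diakonikolas and Rubinfeld [ADR18] showed that this remains true under differential privacy. With accuracy $\epsilon$ and privacy parameter $\xi$, their closeness tester uses
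$$O\big(\sqrt n/\epsilon^2+n^{2/3}/\epsilon^{4/3}+\sqrt n/(\epsilon\sqrt\xi)+1/(\xi\epsilon^2)\big)$$
samples. The optimal bounds at constant failure probability are due to Acharya, Sun and Zhang [ASZ18] for identity and to Zhang [Zha21] for closeness.

These results protect a single sample, but a patient or a customer usually supplies many. Protecting $t$ samples with the existing testers means running them with parameter $\xi/t$. Lowering their failure probability to $\delta$ by repetition costs a further factor of $\log(1/\delta)$. Both steps turn out to be wasteful.

**Our Contributions.** We find the optimal sample complexity in all five parameters. Throughout,
$$L=\ln(1/\delta),\qquad K=L/\xi .$$

**Theorem 1.1.** *Let $n\ge2$ and $t\ge1$ be integers, $\epsilon\in(0,1]$, $\xi>0$ and $\delta\in(0,1/3]$. Suppose each person holds $t$ samples. Under person-level $\xi$-differential privacy and with failure probability $\delta$, the sample complexity of identity testing is*
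$$\Theta\left(\frac{\sqrt{nL}+L}{\epsilon^2}+\frac{\sqrt{nK}}{\epsilon}+\frac{(nt)^{1/3}K^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt t\,K}{\epsilon}+t(1+K)\right),$$
*and that of closeness testing is*
$$\Theta\left(\frac{\sqrt{nL}+L}{\epsilon^2}+\frac{n^{2/3}L^{1/3}}{\epsilon^{4/3}}+\frac{t^{1/4}\sqrt{nK}}{\epsilon}+\frac{(nt)^{1/3}K^{2/3}}{\epsilon^{4/3}}+\frac{\sqrt t\,K}{\epsilon}+t(1+K)\right).$$
*The implied constants are universal.*

Taking $t=1$ and $\delta=1/3$ recovers [ASZ18, Zha21]. For $t=1$ and small $\delta$, every term that grows with $n$ improves on repetition by a factor of at least $L^{1/3}$. The main content, however, is the dependence on $t$.

For example, fix $\epsilon$ and $\delta$, and let $\xi=n^{-1/3}$. At $t=1$ both problems need $\Theta(n^{2/3})$ samples. At $t=n^{1/3}$ the earlier testers, run with parameter $\xi/t$, use $n^{5/6}$ samples. Theorem 1.1 shows that identity testing still needs only $\Theta(n^{2/3})$, so the stronger privacy guarantee is free. Closeness testing needs $\Theta(n^{3/4})$.

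The theorem concerns samples only. Our statistics are sums or integrals of exponential size, and we do not know whether polynomial-time testers attain the same bounds.

**Technical Overview.** Define
$$I_{\rm id}(m)=\min\{m\epsilon^2,\ m^2\epsilon^4/n\},\qquad I_{\rm cl}(m)=\min\{I_{\rm id}(m),\ m^3\epsilon^4/n^2\}.$$
Let $I$ be the function for the problem at hand. Up to a constant factor, the bound in Theorem 1.1 is the least $m$ such that
$$I(m)\ge L,\qquad \frac mt\,I(m)\ge K^2,\qquad \frac mt\ge 1+K,\qquad \frac{m^2\epsilon^2}{n}\ge K. \tag{1}$$

For the lower bounds, we build null and alternative datasets whose Kullback–Leibler divergence is $O(I(m))$. With $N$ people, Marton's inequality couples them so that $O(\sqrt{NI(m)})$ people differ on average. Privacy requires $\Omega(K)$ people to differ.

For the upper bounds, we need a statistic that one person can change by only $O(1)$, and whose mean rises by $\min\{N,\sqrt{NI(m)}\}$ under the alternative. Clipping only the atypical people would lose a logarithmic factor, since the largest of $N$ contributions exceeds the typical one by $\sqrt{\log N}$. We therefore clip at the typical scale. The resulting bias may be much larger than the signal, so we show that it is nearly the same under both hypotheses. To do this, we build the statistics from soft maxima and switch the domain elements from the null to the alternative one at a time.

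**Related Work.** Private identity testing was also studied in [CDK17]. The non-private terms in Theorem 1.1 are the optimal bounds of [DGPP18, DGKPP21]. Person-level privacy has been studied for learning discrete distributions [LSY+20, KMM+26], and for uniformity testing in the local model [CGS25]. Ghazi et al. [GKK+23] give a general conversion that saves a factor of about $\sqrt t$ in the number of people, with logarithmic losses and approximate privacy. We know of no earlier tight bounds for person-level identity or closeness testing in the central model.

Several of our tools have precedents.

- Lipschitz extensions were used for private high-dimensional testing in [CKM+20, Nar22]. Our term in $(nt)^{1/3}$ is the analogue of a term in Narayanan's near-optimal bound for Gaussian means.
- Clipped likelihood ratios are the optimal private tests for simple hypotheses [CKM+19].
- Optimizing over subsets of the data to control sensitivity is in the spirit of [LRSS25].
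- The replacement argument is Lindeberg's method; see [Cha06].
- Coupling lower bounds for private testing come from [ASZ18]. Transport inequalities were used for this purpose by Kim [Kim26] and, in Marton's form, by Hung [Hun26].

## 2 Preliminaries

**Notation and Basic Definitions.** We write $U_n$ for the uniform distribution on $[n]$. The letters $c,C$ denote positive universal constants that may change from line to line, and $\lesssim,\gtrsim$ hide such constants.

A tester must accept if $p=q$ and reject if $\|p-q\|_1\ge\epsilon$, in each case with probability at least $1-\delta$. In *identity testing* $q$ is known, and the complexity is the worst case over $q$. *Uniformity testing* is the case $q=U_n$. In *closeness testing* both distributions are unknown. A tester with sample complexity $m$ sees $m/t$ people for each unknown distribution. Each person holds $t$ samples from that distribution, and all samples are independent.

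**Differential Privacy.** Two datasets are *neighbors* if they agree except on the samples of one person. A tester is *$\xi$-private* if the probability of each output changes by a factor of at most $e^\xi$ between any two neighbors. If $F$ changes by at most $B$ between neighbors, then any function of $F+\mathrm{Lap}(B/\xi)$ is $\xi$-private [DR14].

We use two standard inequalities.

- **McDiarmid [McD89].** If $F$ is a function of $N$ independent variables and each can change it by at most $B$, then $\Pr[|F-\mathbf EF|\ge x]\le2e^{-2x^2/(NB^2)}$.
- **Marton [Mar86].** If $P_0$ is a product measure with $N$ factors, then any $P_1$ can be coupled with $P_0$ so that the expected number of differing coordinates is at most $\sqrt{N\,\mathrm{KL}(P_1\|P_0)/2}$.

## 3 Person-Level Identity Testing: Reduction to Uniformity Testing

Goldreich [Gol16], building on [DK16], gives a randomized map $[n]\to[6n]$ that depends only on $q$. It sends $q$ to $U_{6n}$, and it sends every $p$ with $\|p-q\|_1\ge\epsilon$ to a distribution at $\ell_1$-distance at least $\epsilon/3$ from $U_{6n}$.

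Apply the map independently to every sample. Once its coins are fixed, it takes neighbors to neighbors. So, as observed in [ADR18] for $t=1$, a private uniformity tester for $(6n,\epsilon/3)$ gives a private identity tester for $(n,\epsilon)$.

## 4 Person-Level Uniformity and Closeness Testing

One algorithm handles both problems. For uniformity, it generates the samples of $q=U_n$ itself.

We first replace each sample, with probability $1/2$, by a uniform element of $[n]$. This halves $\|p-q\|_1$ and preserves $U_n$. From now on $p,q$ denote the mixed distributions, and
$$r_a=p(a)+q(a)\ge\frac1n,\qquad \Delta_a=|p(a)-q(a)|,\qquad \theta_a=\frac{\Delta_a}{r_a}<1,\qquad D=\sum_a\Delta_a .$$
Thus $D=0$ under the null and $D\ge\epsilon/2$ under the alternative.

Fix $m$ and an integer $1\le N\le m/t$, and put $b=m/N\ge t$. We form $N$ *blocks*. For each block, draw $k\sim\mathrm{Poi}(b)$, take $\lceil k/t\rceil$ fresh people from the population of $p$, and keep $k$ of their samples. Do the same, independently, for $q$. The counts of element $a$ in block $i$ are then independent variables
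$$X_{ia}\sim\mathrm{Poi}(b\,p(a)),\qquad Y_{ia}\sim\mathrm{Poi}(b\,q(a)).$$
Each person affects at most one block. We call $(X_{ia},Y_{ia})_{i\in[N]}$ *column $a$*.

A *witness* is a function $F$ of the blocks such that replacing one block arbitrarily changes $F$ by at most $6$, and $\mathbf EF\le0$ whenever $p=q$. We construct three witnesses.

### 4.1 Witnesses based on Subsets of Blocks

For $S\subseteq[N]$, let $X_a(S)=\sum_{i\in S}X_{ia}$, and define $Y_a(S)$ likewise. The chi-squared statistic of [ADJ+12, CDVV14], which [ADR18] privatize, is
$$T(S)=\sum_aT_a(S),\qquad T_a(S)=\frac{(X_a(S)-Y_a(S))^2}{X_a(S)+Y_a(S)}-1,$$
with $T_a(S)=0$ if the denominator vanishes. Let $\lambda\ge1$ be a number, fixed in advance, such that every pair $(p,q)$ allowed by the problem satisfies
$$\sum_{a:\ \theta_a<1/2}\min\{1,m^2r_a^2\}\le\lambda^2N. \tag{2}$$
Appendix B fixes universal constants $\eta\le1/16$ and $C_1\ge1$. Put $\ell=2^{12}C_1^2\lambda$ and define
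$$\mathcal Z_U=\sum_{S\subseteq U}e^{\eta T(S)-\ell|U\setminus S|},\qquad \Phi=-\ln\sum_{U\subseteq[N]}\frac{e^{-\ell|U^c|}}{\mathcal Z_U}.$$
One can read $\Phi$ as a softened game. One player deletes blocks to lower $T$, a second player then deletes blocks to raise it, and each pays $\ell$ per deletion.

Let $\bar\Phi$ be the expectation of $\Phi$ after every sample is reassigned to $X$ or $Y$, within its block, by a fair coin. Set
$$F_1=(\Phi-2C_1\lambda N)/\ell,\qquad F_2=(\Phi-\bar\Phi)/\ell .$$

**Proposition 4.1.** *$F_1$ and $F_2$ are witnesses, and*
$$\max\{\mathbf EF_1,\mathbf EF_2\}\gtrsim\min\Big\{N,\ \frac{m^2D^2}{\lambda(n+m)}\Big\}.$$

The first witness detects strong signals and the second detects weak ones. The proof is in Appendix B.

### 4.2 A Witness via Clipped Projections

When $N\ge n$, Proposition 4.1 is not always enough. Let $Z_i=(X_{ia}-Y_{ia})_{a\in[n]}$. Put $z_i=Z_i/(42\sqrt b)$ if this vector has $\ell_2$-norm at most $1$, and $z_i=0$ otherwise.

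Let $\chi$ clip a real number to $[-5,5]$. For $v\in[-1,1]^n$, let $\psi_i(v)=\mathbf E_u\,\chi(\langle u,z_i\rangle)$, where the $u_a$ are independent signs with means $v_a$. With $\beta=\sqrt{n/N}\le1$ and a small universal constant $\gamma\le1/10$, define
$$\Theta=\ln\int_{[-1,1]^n}\exp\Big(-\|v\|_2^2+\sum_{i=1}^N\Big[\gamma\beta\,\psi_i(v)-\beta^2\sum_az_{ia}^2v_a^2\Big]\Big)\,dv .$$
Let $\bar\Theta$ be the expectation of $\Theta$ after every $Z_{ia}$ is given an independent fair sign. Set $F_3=(\Theta-\bar\Theta)/\beta$ if $N\ge n$, and $F_3=0$ otherwise.

**Proposition 4.2.** *$F_3$ is a witness. If $N\ge n$ and $bD^2\le1$, then*
$$\mathbf EF_3\gtrsim\sqrt N\,\min\{\sqrt m\,D,\ mD^2/\sqrt n\}.$$

The function $\psi_i$ is bounded, yet affine in each $v_a$, which lets us integrate out one element at a time. The quadratic penalty stops heavy elements from dominating. The proof is in Appendix C.

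### 4.3 The Tester

> **Algorithm 1** (input: $m$, and $\lceil 3m/t\rceil$ people per unknown distribution).
>
> 1. For closeness, set $N=\lfloor m/t\rfloor$ and $V=\min\{n,2m\}$. For uniformity, set $N=\lfloor\min\{m/t,m^2/n\}\rfloor$ and $V=\min\{n,16m^2/n\}$. Set $\lambda=\max\{1,\sqrt{V/N}\}$.
> 2. Mix the samples with $U_n$ and form $N$ blocks. If the people run out, accept.
> 3. Reject if $\max\{F_1,F_2,F_3\}+\mathrm{Lap}(6/\xi)>\Gamma$, where $\Gamma=C(\sqrt{NL}+K)$. Otherwise accept.

**Theorem 4.3.** *There are $\xi$-private uniformity and closeness testers whose sample complexity is at most a constant times the least $m$ satisfying (1).*

Algorithm 1 attains this bound up to an additive $O(tL)$, which matters only when $\xi>1$. A vote over subsets of people removes that term. The proof is in Appendix D.

## 5 Lower Bounds

**Theorem 5.1.** *The sample complexity $m$ of any $\xi$-private identity or closeness tester satisfies each inequality in (1) up to a universal constant factor.*

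For identity we use Paninski's family [Pan08]. For closeness we hide that family among random heavy elements, as in [BFR+13, CDVV14]. The null is then not a product measure, but it becomes one after conditioning, so Marton's inequality still applies. The proof is in Appendix E.

Theorems 4.3 and 5.1, together with Section 3, prove Theorem 1.1.

## A General Techniques

For $\tau\in[-1,1]^k$, let $\mathbf E_\tau$ denote expectation over independent signs $\sigma_j$ with means $\tau_j$. A function of $\sigma$ is *even* if it is unchanged by $\sigma\mapsto-\sigma$. Vector norms are Euclidean unless marked otherwise.

**Lemma A.1.** *Let $0<\eta\le1/16$. Let $\mu$ be a distribution over even functions $A$, each satisfying $-\eta\le A(\sigma)\le\eta\langle w,\sigma\rangle^2$ for some $w$ with $\|w\|\le1$. Write $\mu(\cdot)$ for the average over $A$. Let $\Psi$ be even, with*
$$-\ln\mu(e^{-A})\le\Psi\le\ln\mu(e^A),$$
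*and put $R=\Psi-\mu(A)$. Then*

*(a) $\mathbf E_\tau R-\mathbf E_0R\ge-C\eta^2(\|\tau\|^2+\|\tau\|^4)$;*

*(b) if $\Psi=\ln\mu(e^A)$, then $\mathbf E_\tau R-\mathbf E_0R\ge-C\eta^2\min\{1,\|\tau\|^2\}$.*

**Proof.** Since $\ln x\le x-1$,
$$-\mu(e^{-A}-1+A)\le R\le\mu(e^A-1-A).$$
Hence $R^2\le\mu(A^4e^{2|A|})\le C\eta^4\mu(e^{\langle w,\sigma\rangle^2/4})$. The variable $\langle w,\sigma\rangle$ is $1$-sub-Gaussian, so $\mathbf E_0R^2\le C\eta^4$.

Suppose $\|\tau\|\le1$. Since $R$ is even, only the even part of the density $\prod_j(1+\tau_j\sigma_j)$ contributes to $\mathbf E_\tau R$. By Parseval's identity, its squared $L^2$-distance from $1$ is at most $\cosh(\|\tau\|^2)-1\le\|\tau\|^4$. Cauchy–Schwarz gives $|\mathbf E_\tau R-\mathbf E_0R|\le C\eta^2\|\tau\|^2$.

Suppose $\|\tau\|>1$. We have $\mathbf E_0R\le C\eta^2$. For (a), $A\ge-1$ gives $R\ge-\mu(A^2)$, and $\mathbf E_\tau A^2\le C\eta^2(1+\|\tau\|^4)$. For (b), $R\ge0$ by Jensen's inequality. ∎

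For $k\sim\mathrm{Poi}(\nu)$, let $h(\nu)=\mathbf E(k-1)_+=\nu-1+e^{-\nu}$. The ratio $h(\nu)/\nu$ increases and $h(\nu)/\nu^2$ decreases. Therefore
$$h(\nu)\ge\min\{\nu,\nu^2\}/e,\qquad h(\nu/2)\ge h(\nu)/4. \tag{3}$$

**Lemma A.2.** *Let $X,Y$ be independent Poisson variables with means $\nu(1\pm\theta)/2$. Let $T=(X-Y)^2/(X+Y)-1$, with $T=0$ if $X+Y=0$. Then $\mathbf ET=\theta^2h(\nu)$, and for $|s|$ at most a universal constant $s_0\le 1/4$,*
$$\ln\mathbf Ee^{s(T-\mathbf ET)}\le Cs^2\big(\mathbf ET+\min\{1,\nu^2\}\big).$$

**Proof.** Given $k=X+Y$, the difference $X-Y$ is a sum of $k$ independent signs with mean $\theta$. So $\mathbf E[T\mid k]=\theta^2(k-1)_+$.

If $\nu\le1$, then $|T|\le k\mathbf 1_{k\ge2}$ gives $\mathbf Ee^{sT}\le1+s\mathbf ET+Cs^2\nu^2$, which suffices.

Let $\nu>1$. Given $k\ge1$, the variable $G=(X-Y-\theta k)/\sqrt k$ is centered and $1$-sub-Gaussian, and
$$T-\mathbf E[T\mid k]=2\theta\sqrt k\,G+G^2-\mathbf E[G^2\mid k].$$
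By Cauchy–Schwarz, the conditional moment generating function of this difference is at most $\exp(4s^2\theta^2k+Cs^2)$. Hence
$$\mathbf Ee^{sT}\le e^{Cs^2}\,\mathbf Ee^{u(k-1)_+},\qquad u=(s+4s^2)\theta^2 .$$
Write $(k-1)_+=k-1+\mathbf 1_{k=0}$. Cauchy–Schwarz, the Poisson moment generating function and Hoeffding's lemma give $\ln\mathbf Ee^{u(k-1)_+}\le uh(\nu)+Cu^2\nu$. Finally, $\nu\le e\,h(\nu)$ by (3). ∎

## B Proof of Proposition 4.1

Let $\Sigma_a(S)=\mathbf ET_a(S)=\theta_a^2h(|S|br_a)$ and $\Sigma(S)=\sum_a\Sigma_a(S)$. We omit the argument when $S=[N]$. By (3), $\Sigma_a(S)\ge\Sigma_a/4$ whenever $|S|\ge N/2$. By (3) and Cauchy–Schwarz,
$$\Sigma\ge\frac1e\sum_a\frac{m^2\Delta_a^2}{1+mr_a}\ge\frac{m^2D^2}{e(n+2m)} .$$
So it suffices to prove the lower bound $c\min\{N,\Sigma/\lambda\}$.

**Sensitivity.** If $i\in U$, then $\mathcal Z_U\ge e^{-\ell}\mathcal Z_{U\setminus\{i\}}$. So the term of $U$ in $e^{-\Phi}$ is at most $e^{2\ell}$ times the term of $U\setminus\{i\}$. The terms with $i\notin U$ do not depend on block $i$. Thus block $i$ changes $\Phi$ by at most $\ln(1+e^{2\ell})\le3\ell$. The same bound holds for the average $\bar\Phi$. Hence one block changes $F_1$ and $F_2$ by at most $6$.

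**Uniform bounds on $T$.** In a *hybrid*, some columns have their true law and the others have $\theta_a$ replaced by $0$, with $r_a$ unchanged. Reassigning all samples by fair coins gives the hybrid with no true column. In particular, $\mathbf EF_2=0$ when $p=q$.

If $\theta_a\ge1/2$, then (3) gives $\min\{1,\nu^2\}\le4e\,\theta_a^2h(\nu)$. Combining this with (2) and Lemma A.2, for $|s|\le s_0$ we get
$$\ln\mathbf Ee^{s(T(S)-\Sigma(S))}\le Cs^2(\Sigma(S)+\lambda^2N)\quad\text{under the true law},$$
$$\ln\mathbf Ee^{sT(S)}\le|s|\Sigma+Cs^2(\Sigma+\lambda^2N)\quad\text{under any hybrid}.$$
The second bound also holds if a column is omitted from $T$.

Take $|s|$ to be a small constant times $1/\lambda$, and sum the exponential moments over the $2^N$ sets $S$. With $M=\max_S|T(S)|$, we obtain a universal $C_1\ge1$ such that
$$\mathbf E\max_S\big(\Sigma(S)/2-T(S)\big)\le C_1\lambda N\quad\text{under the true law}, \tag{4}$$
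$$\mathbf EM\le C_1(\lambda N+\Sigma)\quad\text{under any hybrid, with or without one column}. \tag{5}$$

Directly from the definition of $\Phi$,
$$\min_U\{\ell|U^c|+\eta T(U)\}-N\le\Phi\le N+\eta M. \tag{6}$$
When $p=q$, (5) and (6) give $\mathbf E\Phi\le2C_1\lambda N$. So $F_1$ and $F_2$ are witnesses.

**Case 1: $\eta\Sigma\ge40C_1\lambda N$.** In (6), treat $|U|<N/2$ and $|U|\ge N/2$ separately. By (4),
$$\mathbf E\Phi\ge\min\{\ell N/2,\ \eta\Sigma/8\}-2C_1\lambda N\ge3C_1\lambda N .$$
Hence $\mathbf EF_1\ge C_1\lambda N/\ell\gtrsim N$.

**Case 2: $\eta\Sigma<40C_1\lambda N$.** Switch the columns to their true laws one at a time. We show that switching column $a$ raises $\mathbf E\Phi$ by at least $\eta\Sigma_a/64$. Summing over $a$ then gives $\mathbf EF_2\ge\eta\Sigma/(64\ell)\gtrsim\Sigma/\lambda$.

Condition on all other columns. Let $T'=T-T_a$, and define $\mathcal Z'_U,\Phi',M'$ from $T'$. The formula
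$$\mu(U,S)=\frac{e^{\Phi'-\ell|U^c|}}{\mathcal Z'_U}\cdot\frac{e^{\eta T'(S)-\ell|U\setminus S|}}{\mathcal Z'_U}$$
defines a probability measure on pairs $S\subseteq U$ that is independent of column $a$. With $A=\eta T_a(S)$,
$$\Psi:=\Phi-\Phi'=-\ln\mathbf E_U\Big[\frac1{\mathbf E_{S\mid U}\,e^{A}}\Big].$$
Jensen's inequality, applied to the inner or to the outer expectation, gives
$$-\ln\mu(e^{-A})\le\Psi\le\ln\mu(e^A). \tag{7}$$

Let $\mathcal G$ be the event $\eta M'\le\ell N/32$. By (5), $\eta\,\mathbf EM'\le41C_1^2\lambda N\le\ell N/64$, so $\Pr[\mathcal G]\ge1/2$. Since $\mathcal Z'_U\ge e^{-\eta M'}$, (6) gives $\mu(U,S)\le e^{N+4\eta M'-\ell|S^c|}$. There are $3^N$ pairs, so on $\mathcal G$,
$$\mu(|S|<N/2)\le e^{-\ell N/4}. \tag{8}$$

Let $g$ be the increase in $\mathbf E\Psi$ when column $a$ is switched, still conditionally on the other columns. We claim that
$$g\ge\frac\eta{16}\Sigma_a\mathbf 1_{\mathcal G}-C\eta^2\Sigma_a . \tag{9}$$

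*Suppose $\Sigma_a\le1$.* Condition also on the totals $X_{ia}+Y_{ia}$, whose law the switch does not change. Let $k\sim\mathrm{Poi}(\nu)$ be their sum, where $\nu=mr_a$. The labels ($X$ or $Y$) of these $k$ samples are independent signs, and the switch moves their mean from $0$ to $\pm\theta_a$.

If $k\le1$, then $A=\Psi=0$. Otherwise Lemma A.1(a) applies, with $\|\tau\|^2=\theta_a^2k$ and $w$ the normalized indicator of the samples lying in $S$. Averaging over the totals,
$$g\ge\eta\,\mu(\Sigma_a(S))-C\eta^2\,\mathbf E\big[(\theta_a^2k+\theta_a^4k^2)\mathbf 1_{k\ge2}\big].$$
The last expectation is at most $2\Sigma_a+2\theta_a^4\nu^2$. By (3), $\theta_a^4\nu^2\le e\Sigma_a+e^2\Sigma_a^2\le C\Sigma_a$. Also $\mu(\Sigma_a(S))\ge0$ always, and $\mu(\Sigma_a(S))\ge\Sigma_a/8$ on $\mathcal G$ by (8). This proves (9).

*Suppose $\Sigma_a>1$.* We use (7), Jensen's inequality and Lemma A.2, with $\eta$ small. Before the switch, $\mathbf E\Psi\le\ln\mu(\mathbf Ee^A)\le C\eta^2$. After it,
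$$\mathbf E\Psi\ge-\ln\mu(\mathbf Ee^{-A})\ge-\ln\mu\big(e^{-\eta\Sigma_a(S)/2}\big)-C\eta^2 .$$
The first term on the right is nonnegative. Put $x=\eta\Sigma_a/8\le5C_1\lambda N$, so that $e^{-\ell N/4}\le e^{-x}/2$. On $\mathcal G$, (8) gives
$$\mu\big(e^{-\eta\Sigma_a(S)/2}\big)\le e^{-x}+e^{-\ell N/4}(1-e^{-x})\le e^{-x}(1+x/2)\le e^{-x/2}.$$
This proves (9) again.

Averaging (9) over the other columns gives $\mathbf Eg\ge(\eta/32-C\eta^2)\Sigma_a$. The constant $C$ comes only from Lemmas A.1 and A.2. So a small universal $\eta$ makes this at least $\eta\Sigma_a/64$. ∎

## C Proof of Proposition 4.2

Assume $N\ge n$. The constants $c,C$ below do not depend on $\gamma$.

Each bracket in the definition of $\Theta$ lies in $[-3\beta/2,\beta/2]$. So one block changes each of $\Theta$ and $\bar\Theta$ by at most $2\beta$. When $p=q$, the $Z_{ia}$ are independent and symmetric, so $\mathbf EF_3=0$. Thus $F_3$ is a witness.

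Now let $bD^2\le1$. Negating a column of $Z$ leaves $\Theta$ unchanged, so we may assume that $\mathbf EZ_{ia}=b\Delta_a$ for every $a$. For a difference of Poisson variables,
$$\frac{\Pr[Z_{ia}=k]}{\Pr[Z_{ia}=-k]}=\Big(\frac{1+\theta_a}{1-\theta_a}\Big)^k .$$
Therefore, given all magnitudes $|Z_{ia}|$, the signs $\sigma_{ia}$ are independent with means
$$\tau_{ia}=\tanh(|Z_{ia}|\operatorname{artanh}\theta_a)\in[0,\ \theta_a|Z_{ia}|].$$
Starting from fair signs, give the columns these means one at a time. Let $g_a$ be the increase in $\mathbf E\Theta$ at column $a$, so that $\mathbf EF_3=\sum_ag_a/\beta$. Fix $a$. In Steps 1–3 we condition on all magnitudes, and we write $\sigma,\tau$ for the vectors of column $a$.

**Step 1: integrating out $v_a$.** Write $v'$ for the other coordinates of $v$, and let $y_i=\sum_{a'\ne a}u_{a'}z_{ia'}$. Then $\psi_i(v)=e_i(v')+v_a\sigma_iw_i(v')$, where
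$$e_i=\tfrac12\mathbf E_u\big[\chi(y_i+|z_{ia}|)+\chi(y_i-|z_{ia}|)\big],\qquad w_i=\tfrac12\mathbf E_u\big[\chi(y_i+|z_{ia}|)-\chi(y_i-|z_{ia}|)\big].$$
Neither depends on $\sigma$, and $0\le w_i\le|z_{ia}|$. Put $\kappa^2=1+\beta^2\sum_iz_{ia}^2$ and $\hat w=\beta w/\kappa$, so that $\|\hat w\|\le1$. Define
$$\phi(x)=\ln\frac{\int_{-\kappa}^\kappa e^{xy-y^2}dy}{\int_{-\kappa}^\kappa e^{-y^2}dy},\qquad A(\sigma)=\phi(\gamma\langle\hat w,\sigma\rangle).$$
Substituting $y=\kappa v_a$ shows that $\Theta=\ln\mu(e^A)$ plus a term that does not depend on $\sigma$. Here $\mu$ is the probability measure on $v'$ with density proportional to
$$\exp\Big(-\|v'\|^2+\sum_i\Big[\gamma\beta e_i-\beta^2\sum_{a'\ne a}z_{ia'}^2v_{a'}^2\Big]\Big).$$

The function $\phi$ is even and convex, and completing the square gives $0\le\phi(x)\le x^2/4$. Lemma A.1(b), with $\eta=\gamma^2$, shows that the switch raises the mean of $\Theta$ by at least
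$$\mu(\mathbf E_\tau A-\mathbf E_0A)-C\gamma^4\min\{1,\|\tau\|^2\}. \tag{10}$$

**Step 2: the main term.** The second derivative $\phi''(x)$ is the variance of the density proportional to $e^{-(y-x/2)^2}$ on $[-\kappa,\kappa]$. If $|x|\le2\kappa$, this density is at most $e$, because $\kappa\ge1$. So $\phi''(x)\ge c$ in that range.

Fix $v'$ and let $G(s)=\mathbf E_{s\tau}A$. Since $A$ is even, $G'(0)=0$. Also
$$G''(s)=\sum_{i\ne j}\tau_i\tau_j\,\mathbf E_{s\tau}[\partial_i\partial_jA],$$
where $\partial_i$ is half the difference between the values at $\sigma_i=1$ and $\sigma_i=-1$. Put $\rho=\sum_{l\ne i,j}\hat w_l\sigma_l$. Then $\partial_i\partial_jA$ equals $\gamma^2\hat w_i\hat w_j$ times an average of $\phi''$ over points within $2\gamma$ of $\gamma\rho$. In particular, $G''\ge0$.

Let
$$Q=\kappa^2+\beta\sum_l|z_{la}|\tau_l .$$
For $0\le s\le\kappa^2/Q$ we have $\mathbf E_{s\tau}|\rho|\le1+sQ/\kappa\le2\kappa$. So with probability at least $1/2$, $|\rho|\le4\kappa$, and then $\gamma(|\rho|+2)\le2\kappa$. Hence $G''(s)\ge c\gamma^2\sum_{i\ne j}\hat w_i\hat w_j\tau_i\tau_j$ for these $s$. From $G(1)-G(0)=\int_0^1(1-s)G''(s)\,ds$ we get
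$$\mathbf E_\tau A-\mathbf E_0A\ge\frac{c\gamma^2\beta^2}{Q}\sum_{i\ne j}w_iw_j\tau_i\tau_j . \tag{11}$$

**Step 3: averaging over the other signs.** Let $d_{ia}=|Z_{ia}|\tau_{ia}$ and
$$W_i=\sum_{a'\in[n]}\big(Z_{ia'}^2/b+d_{ia'}/\sqrt b\big).$$
Call block $i$ *good* if $W_i\le42$. This depends only on the magnitudes. A good block has $z_i=Z_i/(42\sqrt b)$ and $\sum_{a'}|z_{ia'}|\tau_{ia'}\le1$.

Fix $u$, and average over the signs of a good block $i$ in any hybrid. Then $y_i$ has variance at most $1$ and mean at most $1$ in absolute value. So $|y_i|\le4$ with probability at least $1/2$, and in that event $\chi$ does not clip $y_i\pm|z_{ia}|$. Thus $\mathbf Ew_i(v')\ge|z_{ia}|/2$ for every $v'$.

Let $\mu'$ be defined like $\mu$, but without the brackets of blocks $i$ and $j$. Each bracket varies by at most $2$, so $\mu\ge e^{-4}\mu'$. The measure $\mu'$ and the functions $w_i$ and $w_j$ depend on disjoint sets of blocks, so they are independent. For good blocks $i\ne j$, it follows that
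$$\mathbf E\,\mu(w_iw_j)\ge c\,|z_{ia}||z_{ja}| .$$
All terms of (11) are nonnegative, so we may discard those involving a block that is not good. Combining this with (10), and averaging over the magnitudes,
$$g_a\ge\frac{c\gamma^2\beta^2}{b}\sum_{i\ne j}\mathbf E\Big[\frac{d_{ia}d_{ja}\mathbf 1_{i,j\text{ good}}}{Q}\Big]-C\gamma^4\,\mathbf E\min\{1,\|\tau\|^2\}. \tag{12}$$

**Step 4: evaluating (12).** By the definition of $\tau_{ia}$, we have $\mathbf Ed_{ia}=\mathbf EZ_{ia}=b\Delta_a$ and
$$\mathbf E[d_{ia}Z_{ia}^2]=\mathbf EZ_{ia}^3=b\Delta_a(b^2\Delta_a^2+3br_a+1)\le8b^2\Delta_a .$$
Also $\mathbf EW_i\le2+bD^2+\sqrt bD\le4$. The summand $a'=a$ of $W_i$ is at most $1+2Z_{ia}^2/b$, and the other summands are independent of $d_{ia}$. So $\mathbf E[d_{ia}W_i]\le21b\Delta_a$, and therefore
$$\mathbf E[d_{ia}\mathbf 1_{i\text{ good}}]\ge b\Delta_a/2 .$$

Blocks $i$ and $j$ contribute at most $4$ to $Q$. The rest of $Q$ is independent of them and has mean at most $1+nr_a+nb\Delta_a^2+\sqrt{nm}\,\Delta_a$. Apply Jensen's inequality to the reciprocal, and use $nr_a\ge1$ and $\beta^2N^2b=nm$. The first term of (12) is then at least $c\gamma^2s_a$, where
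$$s_a=\frac{m\Delta_a^2}{r_a+b\Delta_a^2+\sqrt{m/n}\,\Delta_a}.$$

For the second term, put $x=m\Delta_a^2/r_a$. Then $\mathbf E\|\tau\|^2\le\theta_a^2N(br_a+b^2\Delta_a^2)=x+x^2/N$. So $\mathbf E\min\{1,\|\tau\|^2\}\le2\min\{1,x\}$. On the other hand, $\sqrt{mn}\,\Delta_a\ge\sqrt x$, so
$$3s_a\ge\min\{x,\ N,\ \sqrt{mn}\,\Delta_a\}\ge\min\{1,x\}.$$
Hence $g_a\ge(c\gamma^2-C\gamma^4)s_a\gtrsim s_a$ for a small universal $\gamma$. Finally, Cauchy–Schwarz gives
$$\sum_as_a\ge\frac{mD^2}{2+bD^2+\sqrt{m/n}\,D}\gtrsim\min\{mD^2,\ \sqrt{mn}\,D\}.$$
Dividing by $\beta=\sqrt{n/N}$ completes the proof. ∎

## D Proof of Theorem 4.3

Let $m^*$ be the least solution of (1). Run Algorithm 1 with $m$ equal to a large constant times $m^*+tL$.

**Privacy.** Condition on the Poisson sizes and on the algorithm's coins for mixing and for generating samples. Whether the people run out does not depend on the data. One person affects at most one block, and so changes $\max_jF_j$ by at most $6$. Thus the algorithm is $\xi$-private.

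**The signal.** For closeness, (2) holds because $\sum_a\min\{1,mr_a\}\le\min\{n,2m\}$. For uniformity, it holds because $\theta_a<1/2$ implies $r_a<4/n$. We claim that $D\ge\epsilon/2$ implies
$$\max_j\mathbf EF_j\gtrsim\min\{N,\sqrt{NI(m)}\}. \tag{13}$$

Suppose $N<n$. Then $N\le V$, so $\lambda=\sqrt{V/N}$. For both choices of $V$, checking $m\le n$ and $m>n$ separately gives
$$\frac{m^2\epsilon^2}{(n+m)\sqrt V}\gtrsim\sqrt{I(m)}.$$
So Proposition 4.1 proves (13).

Suppose $N\ge n$. Then $\lambda=1$ and $m\ge n$. If $bD^2>1$, then $mD^2>N$, and Proposition 4.1 proves (13). Otherwise Proposition 4.2 does.

**Correctness.** By the choice of $m$,
$$N\ge C'(L+K),\qquad I(m)\ge C'L,\qquad NI(m)\ge C'K^2,$$
where $C'$ is as large a constant as we wish. When $N=\lfloor m/t\rfloor$, this is immediate from (1). The other possibility is $N=\lfloor m^2/n\rfloor$ with $m<n$, in the uniformity test. Then $I(m)=m^2\epsilon^4/n$, and the bounds follow from the first and last conditions of (1). In either case, (13) shows that some witness has mean at least $2\Gamma$ under the alternative.

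Each population needs at most $N+\mathrm{Poi}(m)/t$ people, so it runs out with probability at most $e^{-m/3}$. Choose the constant in $\Gamma$ large enough. Then McDiarmid's inequality and the Laplace tail show that, except with probability $\delta/2$, each witness is within $\Gamma/3$ of its mean and the noise is at most $\Gamma/3$ in absolute value. Under the null all three means are at most $0$. So the algorithm errs with probability at most $\delta$.

**Removing the term $tL$.** Let $m_0(L)$ be the sum of the terms in Theorem 1.1 that involve neither $t$ nor $K$. The ratio $m_0(L)/L$ is nonincreasing. Taking $t=\xi=1$ above gives a tester $\mathcal T$ that uses at most $C_0m_0(L)$ samples, for a universal $C_0$. If $tL\le4C_0m_0(L)$, then $tL\lesssim m^*$ and we are done.

Otherwise, let $R=\lceil4C_0m_0(L)/t+2K\rceil$. Take $2R$ *units*, where a unit consists of one person for each unknown distribution. On every set of $R$ units, run $\mathcal T$ with failure probability $\delta4^{-R}/2$, using coins drawn in advance. Each run has enough samples, since it needs at most $C_0m_0(L)(2+2R/L)\le Rt$.

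Let $F$ be the least number of units that meet every rejecting set. Changing one person changes $F$ by at most $1$. With probability at least $1-\delta/2$ all runs are correct, and then $F=0$ under the null and $F=R+1$ under the alternative. Reject if $F+\mathrm{Lap}(1/\xi)>R/2$. This tester is $\xi$-private, and the noise causes an error with probability at most $e^{-\xi R/2}/2\le\delta/2$. It uses $2Rt\lesssim m_0(L)+t(1+K)\lesssim m^*$ samples. ∎

## E Proof of Theorem 5.1

**Lemma E.1.** *Let $P_0$ and $P_1$ be mixtures of dataset laws under the null and under the alternative, respectively. Suppose they can be coupled so that the expected number of people whose data differ is at most $W$. If a $\xi$-private tester with failure probability $\delta\le1/3$ exists, then $\mathrm{KL}(P_1\|P_0)\ge L/6$ and $W\ge K/6$.*

**Proof.** Let $f(x)$ be the probability of rejecting dataset $x$. Then $\mathbf E_{P_0}f\le\delta$ and $\mathbf E_{P_1}f\ge1-\delta$. Data processing gives $\mathrm{KL}\ge(1-2\delta)\ln\frac{1-\delta}\delta\ge L/6$.

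The function $\ln(f+\delta)$ changes by at most $\xi$ between neighbors. Its mean under $P_0$ is at most $\ln(2\delta)$. By concavity, it is at least $\ln\delta+f\ln(1+1/\delta)$. Hence
$$\xi W\ge\tfrac23\ln(1+1/\delta)-\ln2\ge\tfrac16\ln(1+1/\delta)\ge L/6 .\qquad ∎$$

A tester needs at least one person, and $W=2m/t$ is always achievable. This gives the third condition of (1). For the first two conditions, it suffices to find, for each term $I'$ in the minimum defining $I(m)$, a pair with
$$\mathrm{KL}(P_1\|P_0)\lesssim I',\qquad W\lesssim\sqrt{I'm/t}. \tag{14}$$

Let $d=\lfloor n/2\rfloor$. We use $2d$ domain elements, written as pairs $(a,\sigma)$ of a *cell* $a\in[d]$ and a *bit* $\sigma=\pm1$. For $z\in[-1,1]^d$, put
$$p_z(a,\sigma)=\frac{1+\epsilon z_a\sigma}{2d}.$$
Then $p_0$ is uniform, and $\|p_z-p_0\|_1=\epsilon$ for $z\in\{\pm1\}^d$.

**Identity.** Take $q=p_0$. The null is a product over people, so Marton's inequality derives the second bound in (14) from the first.

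For a fixed $z\in\{\pm1\}^d$, one sample has $\chi^2$-divergence $\epsilon^2$, so $\mathrm{KL}\le m\epsilon^2$. For uniformly random $z\in\{\pm1\}^d$, with an independent copy $z'$,
$$e^{\mathrm{KL}}\le1+\chi^2=\mathbf E\big(1+\epsilon^2\langle z,z'\rangle/d\big)^m\le\exp\big(m^2\epsilon^4/(2d)\big). \tag{15}$$
This gives (14) for both terms of $I_{\rm id}$.

For the last condition of (1), keep $z$ uniformly random and couple the samples one at a time. Suppose $j$ samples have been drawn under $P_1$, of which $k_a$ lie in cell $a$. The next sample has law $p_{\bar z}$, where $\bar z$ is the posterior mean of $z$, and
$$|\bar z_a|\le\tanh(k_a\operatorname{artanh}\epsilon)\le\epsilon k_a .$$
So its total variation distance from $p_0$ is at most $\epsilon^2j/(2d)$. Summing over $j<m$ gives $W\le m^2\epsilon^2/(4d)$, as required.

**Closeness.** The preceding bounds still apply, since the samples from $q=p_0$ can be coupled identically. It remains to prove (14) for $I'=m^3\epsilon^4/n^2$. Put $M=2m$ and $\alpha=M/d$. If $\alpha>1$, then (15) already suffices, so assume $\alpha\le1$.

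Draw a distribution on cells from $\mathrm{Dirichlet}(\alpha,\dots,\alpha)$. Let $H$ be its product with a fair bit. Draw $z\in\{\pm1\}^d$ uniformly and independently. Define
$$P_0:\ \ p=q=\tfrac12(p_0+H),\qquad\qquad P_1:\ \ p=\tfrac12(p_z+H),\quad q=\tfrac12(p_{-z}+H).$$
Under $P_1$, we have $\|p-q\|_1=\epsilon$.

The cells of the $M$ samples have the same joint law under $P_0$ and $P_1$. Given the cells, the bits under $P_0$ are independent and fair. We may therefore apply Marton's inequality conditionally on the cells. It suffices to bound the conditional divergence of the bits by $O(I')$, for every value of the cells. Negating the bits of the samples from $q$ preserves $P_0$, so we may treat all $M$ samples as drawn from $p$.

Let $J\subseteq[M]$ be the set of samples drawn from the component $p_z$. Let $k_a$ be the number of samples in cell $a$, and let $l_a$ be the number of these that lie in $J$. Given the cells, $z$ is uniform and independent of $J$. The probability of $J$ is proportional to
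$$d^{-|J|}\,\frac{\prod_a\alpha^{(k_a-l_a)}}{M^{(M-|J|)}},\qquad\text{where }x^{(j)}=x(x+1)\cdots(x+j-1).$$
Fix $J$ outside cell $a$, and compare the choices with $l_a=l\ge2$ to the choice $l_a=0$. The conditional probability that $l_a=l$ is at most
$$\binom{k_a}{l}\frac{(2M/d)^l}{\prod_{j=k_a-l}^{k_a-1}(j+\alpha)}=\frac{(2\alpha)^l}{l!}\prod_{j=k_a-l}^{k_a-1}\frac{j+1}{j+\alpha}\le\frac{4^l\alpha^{l-1}}{l!}\le\frac{4^l\alpha}{l!}. \tag{16}$$
Here the factor with $j=0$, if present, is $1/\alpha$, and every other factor is at most $2$.

Let $J'$ be a conditionally independent copy of $J$, with counts $l'_a$. Let $i_a$ be the number of samples of $J\cap J'$ in cell $a$. The conditional $\chi^2$-divergence of the bits satisfies
$$1+\chi^2=\mathbf E\prod_a\frac{(1+\epsilon^2)^{i_a}+(1-\epsilon^2)^{i_a}}2\le\mathbf E\prod_a\Big(1+\epsilon^42^{l_a}\mathbf 1_{l_a\ge2,\ l_a'\ge2}\Big).$$
By (16), each factor has expectation at most $1+C\epsilon^4\alpha^2$, given $J$ and $J'$ outside its cell. At most $M$ cells are nonempty. Removing the factors one at a time gives
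$$\mathrm{KL}\le\ln(1+\chi^2)\le CM\epsilon^4\alpha^2\lesssim m^3\epsilon^4/n^2 .$$
This proves (14) for the remaining term, and with it the theorem. ∎
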